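# Worst-case hardness of inference for discretised normal inverse Gaussian Matérn SPDE fields

Claude

*Autonomous unpublished manuscript*

**Abstract:** For finite element Matérn fields driven by normal inverse Gaussian Lévy noise, one Monte Carlo iteration has the cost of a Gaussian computation. We show that this efficiency does not extend to inference itself. Take the regular mesh with $n$ nodes on the unit square, smoothness $\alpha=2$, one noisy observation at each node, and any fixed rational parameters. For integer data of size $O(\sqrt{\log n})$, it is NP-hard to approximate the predictive mean within $c\sqrt{\log n}$, or the log-likelihood within $n^{1-\varepsilon}$. The same holds for the multivariate constructions of types G₃ and G₄. For univariate fields whose shape parameter decreases as a sufficiently high fixed power of $n$, the optimal running time is $\exp(n^{1/2+o(1)})$ under the exponential time hypothesis. Without any complexity assumption, we construct univariate data for which the standard Gibbs sampler has relaxation time at least $\exp(n^c)$. All lower bounds concern worst-case data.

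**Key words:** Computational complexity; Gibbs sampling; Matérn covariances; Non-Gaussian models; Stochastic partial differential equations.

## 1 Introduction

The stochastic partial differential equation (SPDE) approach of Lindgren et al. (2011) reduces kriging and likelihood evaluation for Gaussian Matérn fields to sparse linear algebra. On a planar mesh with $n$ nodes, the cost is $O(n^{3/2})$. Bolin (2014) and Wallin and Bolin (2015) extended the approach to non-Gaussian noise, and Bolin and Wallin (2020) introduced four multivariate constructions, called types G₁ to G₄. A more general framework is developed by Bolin et al. (2026).

For types G₁ and G₂, inference consists of Gaussian computations and an integral of fixed dimension. Bolin and Wallin showed, however, that their predictive distributions are asymptotically Gaussian. They therefore favoured types G₃ and G₄, which have latent variances at every node. They argued that these models retain the Gaussian complexity in $n$, apart from the cost of Monte Carlo sampling. This is true of each iteration, and a natural improvement would be a bound on the total cost of reaching a given accuracy. Returning to kriging does not settle the matter, since Lévy-driven fields can have nonlinear predictors that are better by an order of magnitude (Bevilacqua and Araya, 2026).

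Hardness results are known for Bayesian networks (Dagum and Luby, 1993), sparse regression (Natarajan, 1995), spin glasses (Barahona, 1982) and Potts energies in image analysis (Boykov et al., 2001). The closest to ours is that of Goldberg et al. (2015), on partition functions of planar two-spin systems. In these results the reduction chooses a graph, a set of couplings or a design matrix. They therefore do not cover a particular geostatistical model with a fixed mesh, design and parameters.

The main contribution of this work is to show that, for normal inverse Gaussian (NIG) noise, the observed values alone can encode NP-hard problems. The difficulty is that violating an encoded constraint lowers the log-posterior by only $O(\log n)$. Meanwhile every node contributes a correction that has no closed form, and the sum of these corrections can be far larger. We arrange the data so that lattice symmetries cancel the corrections without our having to evaluate them. The combinatorial layout adapts the crossover of Lichtenstein (1982) and the crossing lattice of Nguyen et al. (2023).

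Section 2 gives the model and the results. Section 3 constructs the data and describes the resulting posterior. Section 4 contains a discussion, and the proofs are collected in Appendix A.

## 2 Discretised NIG fields and the cost of inference

### 2.1 The model

Triangulate the unit square by a regular $\sqrt n\times\sqrt n$ grid of nodes with parallel diagonals, and index the nodes by points of $\mathbb Z^2$. The operator $\kappa^2-\Delta$ with Neumann boundary conditions is discretised as $L=G+\kappa^2H$. The stiffness matrix $G$ is the graph Laplacian of the grid, with weight $1/2$ on boundary edges and $1$ on other edges. The mass matrix $H$ is diagonal. Its entries, like the cell areas $h_j$, are of order $1/n$ and constant over interior nodes.

For a univariate field, types G₃ and G₄ coincide. With $\alpha=2$, mean zero and one observation at each node, the NIG model of Bolin and Wallin (2020) is

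$$
v_j\sim IG(\eta_n,\eta_nh_j^2),\qquad
c_0Lw\mid v\sim \mathsf N\big(\mu(v-h),\operatorname{diag}(v)\big),\qquad
y\mid w\sim \mathsf N(w,\sigma_e^2I). \tag{1}
$$

Here the $v_j$ are independent, $IG(\eta_1,\eta_2)$ has density proportional to $v^{-3/2}e^{-(\eta_1v+\eta_2/v)/2}$, and $c_0=(\sqrt{4\pi}\,\sigma\kappa)^{-1}$. We fix rational numbers $\kappa,\sigma,\sigma_e,\eta>0$ and $\mu$, and put $\eta_n=\eta n^{-\gamma}$ for a fixed integer $\gamma\ge0$. The usual model has $\gamma=0$. Positive constants $c$ and $C$ may depend on these parameters and may change between occurrences.

### 2.2 Prediction and likelihood evaluation

**Theorem 1.** *Let $\gamma=0$. For every choice of the parameters in (1), there are $c,C>0$ such that the following problems are NP-hard under polynomial-time Turing reductions:*

1. *given $y$ and a node $j$, compute $\mathsf E(w_j\mid y)$ within $c\sqrt{\log n}$;*
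2. *given $y$, compute $\log\pi(y)$ within $n^{1-\varepsilon}$, for any fixed $\varepsilon>0$.*

*This holds even for integer data in $[0,C\sqrt{\log n}]$ with at most six distinct values.*

In particular, no Monte Carlo method solves either problem in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The tolerance for prediction has the largest possible order, since Lemma 3.3 shows that $y_j$ itself is always within $O(\sqrt{\log n})$ of the predictive mean.

**Corollary 2.1.** *Consider a $p$-variate NIG field of type G₃ or G₄ on the same mesh, with all $\alpha_i=2$ and every component observed with noise at every node. For every $p$ and all fixed rational parameters, including those of the dependence matrix, both problems in Theorem 1 are NP-hard for integer data of size $O(\sqrt{\log n})$.*

The exponential time hypothesis (ETH) implies that satisfiability of 3-CNF formulas with $M$ clauses cannot be decided in time $e^{o(M)}$ (Impagliazzo et al., 2001).

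**Theorem 2.** *In model (1), for every $\gamma$ and integer data with $|y_j|\le n$, the predictive means and the log-likelihood can be computed within $1/n$ in time $\exp(O(\sqrt n\log n))$.*

*There is an absolute constant $\gamma_0$ with the following property. If $\gamma\ge\gamma_0$ and ETH holds, then neither can be computed within $1$ in time $\exp(n^{1/2-\varepsilon})$ for any $\varepsilon>0$, even for data as in Theorem 1.*

### 2.3 The Gibbs sampler

Bolin and Wallin base both estimation and prediction on alternately sampling $w\mid v,y$ and $v\mid w$. The successive values of $v$ form a reversible Markov chain, whose relaxation time is the inverse of its spectral gap.

**Theorem 3.** *For every choice of the parameters in (1) and every sufficiently fine mesh, there are data as in Theorem 1 for which the spectral gap is at most $\exp(-n^c)$ if $\gamma=0$, and at most $\exp(-c\sqrt n)$ if $\gamma\ge\gamma_0$.*

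## 3 Construction of hard data sets

### 3.1 A decomposition of the noise

From now on, $w$ and $y$ are measured in units of $\sigma_e$. Put

$$
\delta=n^{-1-\gamma/2},\qquad T=\sqrt{\log(1/\delta)},\qquad \tau=c_0\sigma_e,
$$

$$
e=w-y,\qquad z=Ly+\mu h/\tau,\qquad u=z+Le .
$$

Under the prior, the variables $u_j$ are independent with densities

$$
f_j(u)=\frac{\delta_j}{\pi}\,e^{\eta_nh_j+\beta u+\psi(\delta_j^2+u^2)},\qquad
e^{\psi(s^2)}=\frac{aK_1(as)}{s}=\frac12\int_0^\infty e^{-s^2x/2-a^2/(2x)}\,dx. \tag{2}
$$

Here $\delta_j=\sqrt{\eta_n}\,h_j/\tau\asymp\delta$, $\beta=\tau\mu$ and $a=\tau\sqrt{\eta_n+\mu^2}$. With $s^2=\delta_j^2+u_j^2$, the normalised integrand is the density of $\tau^2/v_j$ given $w$.

Let $\varphi$ be the standard normal density on $\mathbb R^n$. The posterior density of $e$ is proportional to $\varphi(e)\prod_jf_j(u_j)$. The integral of this expression is the likelihood, up to a factor that does not depend on $y$.

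**Lemma 3.1.** *For fixed $A\ge1$ and large $n$, one can write $f_j=f_j^0+\delta g_j$, where $f_j^0\ge0$ is supported in $[-A,A]$ and $g_j>0$, such that:*

*(a) $\log g_j$ is $C^1$ and piecewise $C^2$, with $|\log g_j(0)|\le C$, $|(\log g_j)'|\le C$ and $|(\log g_j)''|\le C_0/A$, where $C_0$ does not depend on $A$;*

*(b) $f_j(u)\asymp\delta/(\delta^2+u^2)$ on $[-A,A]$, and hence $\delta g_j\le f_j\le C\delta^{-1}g_j$ on $\mathbb R$;*

*(c) $\int f_j^0(u)e^{C'T|u|}du=1+O(\delta^{1/2})$ for every fixed real $C'$.*

We take $A$ to be a sufficiently large constant. The noise at a node is thus either *pinned* near zero, or *free* at the price of a factor $\delta=e^{-T^2}$.

### 3.2 An array of crossings

A *sign problem* is a $k\times k$ table in which some cells carry a sign $\pm1$, with at most $d_0$ signs in each row and column. Given a bit $\pm1$ for each row and each column, a signed cell is *satisfied* if its sign is the product of its two bits. Let OPT be the largest possible number of satisfied cells.

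We use the following known result. There are constants $d_0\ge3$ and $\varepsilon_0>0$ and a polynomial-time reduction from 3-CNF formulas with $M$ clauses to systems of equations $x_ix_j=\pm1$ in bits, with three properties:

- there are at most $k=M(\log M)^{O(1)}$ variables and at most $k$ equations;
- each variable occurs at most $d_0$ times;
- knowing the maximum number of satisfiable equations within $\varepsilon_0k$ decides the formula.

This is the quasi-linear PCP theorem of Dinur (2007), combined with the linear-size reductions to maximum cut and the expander degree reduction of Papadimitriou and Yannakakis (1991).

Give each variable a row and each equation a column. For the equation $x_ix_j=s$, place the signs $1$ and $s$ in rows $i$ and $j$ of its column. Then OPT is the number of equations plus the maximum number that can be satisfied. It therefore suffices to determine OPT within $\varepsilon_0k$.

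Let $\ell$ be the least integer with $\ell\equiv2\pmod4$ and $\ell\ge C_1\log k$, where $C_1$ is a large constant. In $\mathbb Z^2$, place $3\times3$ *blocks* with centres

$$
k_1(\ell,2)+k_2(-2,\ell),\qquad 1\le k_1,k_2\le k.
$$

The corners at $(1,1),(-1,1),(-1,-1),(1,-1)$ relative to a centre are the *ports* E, N, W, S. Join each E port to the next block's W port by a horizontal line of sites, called a *wire*. Join N ports to S ports by vertical wires. At each of the $4k$ unused ports, add only the first site of the missing wire.

Sites with even coordinate sum are *anchors*, and the others are *switches*. In the picture, switches are drawn as `+`.

```
            o
            +
            N + E + o + o
            + o +
    o + o + W + S
                +
                o
```

A switch $i$ *covers* its $d_i$ adjacent anchors. Thus $d_i=3$ inside a block, $d_i=2$ on a wire, and $d_i=1$ at an unused port. A *packing* is a set of switches that covers no anchor twice. It is an *exact cover* if it covers every anchor.

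Each switch inside a block covers the centre, one of E and W, and one of N and S. Give it row bit $+1$ if it covers E and column bit $+1$ if it covers N, and $-1$ otherwise. A wire has an odd number $\ell/2$ of anchors, ports included. If all are covered, exactly one of its two ports is covered from inside a block. Hence, in an exact cover, row bits are constant along rows and column bits along columns. Conversely, every assignment of the $2k$ bits gives one exact cover.

In each signed cell, call the two switches whose bits satisfy the sign *bonus switches*. We take $q$ copies of the array and identify a site $x$ with the mesh node $2x$. The copies are kept at least $2\ell$ mesh steps from each other and from the boundary. Let $\mathcal S$ be the set of nodes so obtained, which we call *marked*.

**Definition 3.2.** *Let $\lambda=10^{-4}$ and $b=\lambda/(8d_0)$. Put $b_i=b$ for bonus switches and $b_i=0$ for other switches. The data are*

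$$
y_j=\begin{cases}
0,& j_1+j_2\text{ odd, or } j\text{ an anchor},\\[2pt]
\dfrac T4\sqrt{2(20-d_j/20)(1-\lambda d_j-b_j)},& j\text{ a switch},\\[6pt]
100\,T,&\text{otherwise},
\end{cases}
$$

*rounded to integers in the original units.*

At marked nodes, $z_j=4y_j+O(1)$. At all other nodes, $|z_j|\ge100T-O(1)$. Throughout, $k\to\infty$ and

$$
k^2\ell\,\delta^{\lambda/4}\to0,\qquad\text{so that}\qquad |\mathcal S|\delta^{\lambda/4}=o(q). \tag{3}
$$

### 3.3 Properties of the posterior

Expanding $f_i=f_i^0+\delta g_i$ at marked nodes introduces a latent set $Z\subseteq\mathcal S$ of pinned nodes. Let $\mathsf P$ be the joint posterior of $(e,Z)$. Let $\tilde{\mathsf P}$ be the law obtained by also replacing $f_j$ by $\delta g_j$ at every unmarked node. Then $\tilde{\mathsf P}(Z)$ is proportional to

$$
W(Z)=\int\varphi(e)\prod_{i\in Z}f_i^0(u_i)\prod_{j\notin Z}\delta g_j(u_j)\,de .
$$

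**Lemma 3.3.** *For any data, $\mathsf P(|e_j|>t\mid e_l,\,l\ne j)\le C\delta^{-10}e^{-t^2/4}$. For the data in Definition 3.2, the ratio of the normalising constants of $\mathsf P$ and $\tilde{\mathsf P}$ tends to one, and their total variation distance tends to zero. Moreover, for every event $\mathcal E$ and $t\ge1$,*

$$
\tfrac12\tilde{\mathsf P}(\mathcal E)\le\mathsf P(\mathcal E)\le\delta^{t/5}+(C\delta^{-2})^t\,\tilde{\mathsf P}(\mathcal E). \tag{4}
$$

Let $L_Z$ consist of the rows of $L$ indexed by $Z$, and put $Q_Z=L_ZL_Z^\top$. Its diagonal entries are $20+O(1/n)$ and at least $20$. An off-diagonal entry is $1$ for sites adjacent in the array and $0$ otherwise. Hence the absolute row and column sums of $Q_Z^{-1}$ are at most $1/16$.

Write $\varphi_Q$ for the $\mathsf N(0,Q)$ density and $\mathsf E_0$ for expectation under $e\sim\mathsf N(0,I)$. Define

$$
\Gamma(Z)=T^2|Z|+\log\varphi_{Q_Z}(z_Z),\qquad
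R(Z)=\log\mathsf E_0\Big[\prod_{j\notin Z}g_j(u_j)\,\Big|\,u_Z=0\Big],\qquad
\Phi=\Gamma+R .
$$

The term $\Gamma$ is explicit, and $R$ is the correction that must be controlled.

Call $(y,Z)$ at $j$ and $(y',Z')$ at $j'$ *congruent to radius $r$* if an isometry of $\mathbb Z^2$ takes $j$ to $j'$ and preserves the data and the pinned set within distance $r$. If either ball contains a boundary node, the isometry must be the identity. Distances are in the maximum norm.

**Proposition 3.4.** *We have $\log W(Z)=-nT^2+\Phi(Z)+O(|\mathcal S|\delta^{1/2})$. Furthermore, $R(Z)=\sum_jr_j(y,Z)$, where $|r_j|\le CT$, and congruence to radius $r$ implies*

$$
|r_j(y,Z)-r_{j'}(y',Z')|\le CTe^{-cr}. \tag{5}
$$

Identify a packing $P$ with the pinned set consisting of $P$ and all anchors. Let $U(P)$ be its number of uncovered anchors and $\operatorname{val}(P)$ its number of bonus switches.

Any $Z$ can be turned into a packing $P(Z)$ as follows. First pin the missing anchors. Then remove, one at a time and by a fixed rule, switches that share an anchor with another pinned switch. Let $m(Z)$ be the number of changes.

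**Proposition 3.5.** *For every $Z$, we have $\Phi(Z)\le\Phi(P(Z))-\lambda T^2m(Z)$. There is a number $\Phi_0$, independent of the signs in the table and their positions, such that every packing satisfies*

$$
\Phi(P)=\Phi_0+T^2\{b\operatorname{val}(P)-\lambda U(P)\}+O\big(T(qk+U(P))\big). \tag{6}
$$

The error in (6) grows with the number $qk$ of rows, although there are $qk^2$ blocks. The reason is that the two states of a wire are translates of each other, and the four states of a block are rotations of each other.

Define the *deficit* of $Z$ by

$$
X(Z)=m(Z)+U(P(Z))+\big(q\,\mathrm{OPT}-\operatorname{val}(P(Z))\big)_+ .
$$

**Proposition 3.6.** *Every packing satisfies $\operatorname{val}(P)\le q\,\mathrm{OPT}+2d_0U(P)$. Moreover,*

$$
\log\sum_ZW(Z)=\Phi_0-nT^2+qbT^2\,\mathrm{OPT}+O(Tqk), \tag{7}
$$

$$
\tilde{\mathsf P}(X\ge x)\le\exp(-bT^2x+CTqk),\qquad x\ge0. \tag{8}
$$

The posterior therefore concentrates on nearly optimal solutions of the sign problem. The three theorems are derived from this in Appendix A.

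## 4 Discussion

The latent variances that make types G₃ and G₄ useful for prediction also make them intractable in the worst case. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the bound on the cost per iteration in Bolin and Wallin (2020) cannot be upgraded to a polynomial bound on the total cost. Changing the sampler does not help. Nor does requiring a regular design, known parameters, or observations of the same order as the largest measurement error.

The results have clear limits. The constructed data are very unlikely under the model, and the constants are far from practical, so nothing here conflicts with the good performance reported in applications. We treat the finite element model with NIG noise, and make no claim about the continuous field or other noise distributions. The sharp exponent $1/2$ is proved only when $\eta_n$ decreases polynomially.

Two questions remain open. One is whether the exponent is also $1/2$ for fixed $\eta$. The other is whether inference takes polynomial time for typical data from the model.

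## Appendix A: Proofs

**Proof of Lemma 3.1.** The integral in (2) is a Laplace transform in $s^2$, so $\psi$ is convex. In the formula for $f_j$, replace $\psi$ on $(0,A^2)$ by its tangent at $A^2$, and call the result $\delta g_j$. Then $0<\delta g_j\le f_j$, with equality for $|u|\ge A$.

Put $F(s)=\psi(s^2)$ and $\varrho=K_0/K_1\in(0,1)$. The Bessel recurrences give

$$
F'(s)=-a\varrho(as)-2/s,\qquad \varrho'(t)=\varrho(t)^2+\varrho(t)/t-1 .
$$

Since $\varrho(t)=1-1/(2t)+O(t^{-2})$ at infinity, $t^2\varrho'(t)$ is bounded. Hence $F''(s)=O(s^{-2})$. Where the tangent is used, $\log g_j$ is a parabola with second derivative $F'(A)/A$. As $a$ is bounded, the derivative bounds in (a) follow. The bound on $\log g_j(0)$ and part (b) follow from $tK_1(t)\asymp1$ on bounded intervals.

Finally, $|\beta|\le a$ and $te^tK_1(t)\le C(1+\sqrt t)$ give $\int g_j\le C$. Thus $\int f_j^0=1-O(\delta)$. By (b), $\int|u|f_j^0=O(\delta T^2)$. Since $e^{CT}=\delta^{-o(1)}$, part (c) follows. ∎

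**Proof of Lemma 3.3.** The coordinate $e_j$ enters at most five factors $f_l$. By Lemma 3.1(a,b), its conditional density at $x$ is at most $C\delta^{-10}e^{-x^2/2+C|x|}$. This gives the first claim.

Let $N$ be the number of unmarked nodes with $|u_j|\le A$. The absolute row sums of $L$ are at most $9$. So each such node has, in its five-point stencil, a node $l$ with $|e_l|>8T$. That event has conditional probability at most $C\delta^6$ given all other coordinates. Consequently

$$
\mathsf P(N\ge t)\le(Cn\delta^6)^{\lceil t/5\rceil}\le\delta^{t/5}.
$$

The ratio of the unnormalised densities of $\mathsf P$ and $\tilde{\mathsf P}$ lies between $1$ and $(C\delta^{-2})^N$. The remaining claims follow. ∎

**Proof of Proposition 3.4.** Under $\mathsf N(0,I)$, the conditional mean and covariance of $e$ given $u_Z$ are

$$
\bar e=L_Z^\top Q_Z^{-1}(u_Z-z_Z),\qquad \Pi=I-L_Z^\top Q_Z^{-1}L_Z .
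$$

Replacing $u_Z$ by zero shifts $\bar e$ by at most $C\|u_Z\|_1$ in the $\ell^1$ norm, and each $\log g_j$ is Lipschitz. On $[-A,A]^Z$, the partial derivatives of $\log\varphi_{Q_Z}(u_Z-z_Z)$ are $O(T)$. Integrating first over $e$ given $u_Z$ therefore gives

$$
W(Z)=\delta^ne^{\Phi(Z)}\int e^{O(T\|u_Z\|_1)}\prod_{i\in Z}f_i^0(u_i)\,du_Z . \tag{9}
$$

Lemma 3.1(c) yields the first claim.

For $0\le t\le1$, let $\nu_t$ be the law on the affine space $\{u_Z=0\}$ with density proportional to $\exp(-V_t)$, where

$$
V_t(e)=\tfrac12\|e\|_2^2-t\sum_{j\notin Z}\log g_j(u_j).
$$

Differentiating the logarithm of its normalising constant shows that $R=\sum_jr_j$, with $r_j=0$ on $Z$ and

$$
r_j=\int_0^1\mathsf E_{\nu_t}\log g_j(u_j)\,dt,\qquad j\notin Z .
$$

Integration by parts gives $\mathsf E_{\nu_t}\Pi\nabla V_t=0$. Since $\Pi e=e-\bar e$ and $\Pi$ has bounded absolute row sums,

$$
\mathsf E_{\nu_t}e_j=\bar e_j+O(1). \tag{10}
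$$

The same calculation applies for any fixed value of $u_Z$. For large $A$, we have $\nabla^2V_t\succeq I/2$. By the variance inequality of Brascamp and Lieb (1976), every $e_j$ then has variance at most $2$. Thus $\mathsf E_{\nu_t}|e_j|\le CT$, and $|r_j|\le CT$.

To prove (5), we use the coupling method of Dobrushin (1970). Marked nodes are not adjacent in the mesh. We may therefore use $(e_j)_{j\notin Z}$ as coordinates, substituting

$$
e_i=\Big(\sum_{j\sim i}e_j-z_i\Big)\Big/L_{ii},\qquad i\in Z,
$$

where $L_{ii}\ge4$. Each node has at most two marked neighbours. In these coordinates, the Hessian of $\|e\|_2^2/2$ thus has diagonal entries at least $1$ and off-diagonal absolute row sums at most $6/16$. By Lemma 3.1(a), for large $A$ there are numbers $c_{lm}$ with

$$
\partial_l^2V_t\ge0.9,\qquad|\partial_l\partial_mV_t|\le c_{lm}\quad(m\ne l),\qquad\sum_{m\ne l}c_{lm}\le0.45,
$$

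and $c_{lm}=0$ for $|l-m|>4$. The conditional law of $e_l$ involves $(y,Z)$ only within distance $10$ of $l$.

Suppose that two potentials on $\mathbb R$ satisfy $V''\ge0.9$ and $|V'-\hat V'|\le0.9\,\xi$. Then $V'(x-\xi)\le\hat V'(x)\le V'(x+\xi)$. The second law therefore lies, in likelihood ratio order, between the shifts of the first by $\pm\xi$. Hence their quantiles differ by at most $\xi$.

Now identify the two congruent balls. Choose a coupling of $\nu_t$ and $\nu_t'$ that minimises the sum of $D_l=\mathsf E|e_l-e_l'|$ over the coordinates in the ball. A minimiser exists by tightness and lower semicontinuity. Resampling coordinate $l$ by the quantile coupling preserves both marginals and every other $D_m$. Minimality therefore gives

$$
D_l\le\frac1{0.9}\sum_{m\ne l}c_{lm}D_m\le\frac12\max_{|m-l|\le4}D_m,\qquad |l-j|\le r-10 .
$$

Every $D_m$ is at most $CT$. Iterating gives $D_l\le CTe^{-cr}$ for the coordinates that enter $u_j$. Since $\log g_j$ is Lipschitz, (5) follows. ∎

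**Proof of Proposition 3.5.**

*Step 1: single changes.* By (5), changing $Z$ at one node changes $R$ by $O(T)$. Gaussian conditioning gives, for $i\notin Z$,

$$
\Gamma(Z\cup\{i\})-\Gamma(Z)=T^2-\frac{(z_i-Q_{iZ}Q_Z^{-1}z_Z)^2}{2(Q_{ii}-Q_{iZ}Q_Z^{-1}Q_{Zi})}+O(1), \tag{11}
$$

where $Q=LL^\top$. Up to an error $O(T)$ in (11), we may set the diagonal of $Q$ to $20$ and $z_i$ to four times the unrounded $y_i$. In particular, $0\le z_i\le\sqrt{40}\,T$ on $\mathcal S$.

If $i$ is an anchor, the numerator is at most $(4\sqrt{40}\,T/16)^2=2.5T^2$ and the denominator is at least $38$. So pinning an anchor increases $\Phi$ by at least $0.9T^2$.

Suppose next that all anchors are pinned. Eliminating them leaves the matrix $20I-JJ^\top/20$ on the switches, where $J$ is the switch–anchor incidence matrix. By the Neumann series, the inverse of any principal submatrix is entrywise at least $I/20$. There are two cases for a switch $i$.

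If $i$ shares no anchor with a pinned switch, (11) equals

$$
T^2-\frac{z_i^2}{2(20-d_i/20)}+O(T)=T^2(\lambda d_i+b_i)+O(T). \tag{12}
$$

If $i$ shares an anchor with a pinned switch $j$, the numerator is at least $(z_i+z_j/400)^2\ge(1.002z_i)^2$. The denominator is at most $2(20-d_i/20)$. So (11) is at most

$$
T^2\{1-(1-4\lambda)1.002^2\}+O(T)\le-0.003T^2 .
$$

Every change that leads from $Z$ to $P(Z)$ therefore increases $\Phi$ by at least $\lambda T^2$.

*Step 2: the term $\Gamma$.* Fix an exact cover $P_0$. Let $\Phi_0$ be its value of $\Phi$ for the table without signs. Quantities evaluated at $P_0$ below refer to that table. Write $U=U(P)$.

Let $n_d$ count the switches of degree $d$ in $P$. Then $n_1\le4qk$ and $qk^2-U\le n_3\le qk^2$. Also, $n_1+2n_2+3n_3$ equals the number of anchors minus $U$. So each $n_d$ differs from its value for $P_0$ by $O(qk+U)$.

For a packing, $Q_Z$ is block diagonal. Each block is an uncovered anchor, or a switch together with its anchors. Hence $\Gamma$ is exactly additive over the switches of $P$. The contribution of a switch depends only on its degree and bonus, and is given by (12). As $\operatorname{val}(P)\le d_0qk$,

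$$
\Gamma(P)-\Gamma(P_0)=T^2\{b\operatorname{val}(P)-\lambda U\}+O(T(qk+U)).
$$

*Step 3: the term $R$.* Let $R_\emptyset$ be the value of $R$ when only the anchors are pinned. By (5), it changes by $O(Tqk)$ when all signs are removed from the table.

Add the switches of $P$ in the order given by independent uniform arrival times. Let $\chi_i$ be the expected increment of $R$ when $i$ is added. Then

$$
R(P)=R_\emptyset+\sum_{i\in P}\chi_i,\qquad|\chi_i|\le CT .
$$

The numbers $\chi_i$ also satisfy (5), with other constants. To see this, use the same arrival times in two congruent balls of radius $r$, and write each increment as a sum of increments of the $r_j$. Terms with $|j-i|\le r/2$ agree within $CTe^{-cr/2}$. Each remaining term is at most $CTe^{-c|j-i|}$.

For the rest of the proof, distances are measured in array coordinates. Translations and rotations of these coordinates preserve the checkerboard at unmarked nodes. Call uncovered anchors, bonus switches and switches of degree one *irregular*, and put

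$$
\omega_i=\sum_{x\text{ irregular}}e^{-c|i-x|},\qquad\text{so that}\qquad\sum_i\omega_i=O(qk+U).
$$

Let $\rho_i$ be the distance from $i$ to the nearest block centre.

Away from blocks and irregular sites, a switch of $P$ sees a straight wire on which every second switch is pinned. All such neighbourhoods are congruent. Let $\chi_*$ be the value of $\chi$ at a switch of $P_0$ nearest to the middle of a wire. Then

$$
|\chi_i-\chi_*|\le CT(e^{-c\rho_i}+\omega_i),\qquad i\in P. \tag{13}
$$

For a block $B$, let $Y_B$ be the sum of $\chi_i-\chi_*$ over the switches of $P$ within $\ell/4$ of its centre. Let $Y_*$ be this sum for an interior block of $P_0$. By (13), $Y_*=O(T)$.

If no irregular site lies within $\ell/2$ of the centre of $B$, then the switch covering the centre determines the packing along all four wires up to distance $\ell/2-2$. The four possible configurations are rotations of each other. Hence

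$$
Y_B=Y_*+O(T\ell e^{-c\ell}).
$$

There are $O(qk+U)$ other blocks. By (13), the sum of $|Y_B-Y_*|$ over them is $O(T(qk+U))$. The same inequality bounds the switches farther than $\ell/4$ from every centre. Altogether,

$$
R(P)=R_\emptyset+\chi_*(n_1+n_2+n_3)+qk^2Y_*+O\big(T(qk+U)+Tqk^2\ell e^{-c\ell}\big).
$$

For large $C_1$, the last error term is $O(Tqk)$. Subtract the same formula for $P_0$ and use the bounds on $n_d$ from Step 2. This gives $R(P)-R(P_0)=O(T(qk+U))$, and (6) follows. ∎

**Proof of Proposition 3.6.** Call a row *intact* if its block centres and all anchors on its horizontal wires, ports included, are covered. Define intact columns likewise. An intact row or column has a constant bit, and each uncovered anchor spoils at most one row and one column. Assigning arbitrary bits to the spoiled ones proves the bound on $\operatorname{val}(P)$.

Since $2d_0b=\lambda/4$, Proposition 3.5 now gives, with $P=P(Z)$,

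$$
\Phi(Z)\le\Phi_0+qbT^2\mathrm{OPT}+CTqk-bT^2X(Z)-\tfrac\lambda4T^2\{U(P)+m(Z)\}. \tag{14}
$$

A packing is determined by its uncovered anchors and by the states of the $2qk$ end switches on the west and south sides. To see this, sweep from the south-west. Along a wire, each switch is determined by the preceding one and by whether their common anchor is covered. In a block with a covered centre, the pinned switch is determined by which of W and S must be covered from inside. A block with an uncovered centre has no pinned switch.

The set $Z$ is in turn determined by $P(Z)$ and the set of changed sites. By (3),

$$
\sum_Z\delta^{\lambda\{U(P(Z))+m(Z)\}/4}\le4^{qk}(1+\delta^{\lambda/4})^{2|\mathcal S|}\le e^{Cqk}.
$$

With (14) and Proposition 3.4, this gives the upper bound in (7). An optimal exact cover gives the lower bound, by (6). Restricting the sum to $X\ge x$ gives (8). ∎

**Proof of Theorem 1.** Given a sign problem, choose a square $n$, polynomial in $k$, so large that (3) holds, one array fits in the mesh, and $k\ell^2\le n^\varepsilon$. The data can be written down in polynomial time.

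For the likelihood, use $q\ge cn/(k\ell)^2$ copies, so that $n^{1-\varepsilon}=O(qk)$. Let $y^\circ$ be the data for the table without signs. By Lemma 3.3 and (7),

$$
\log\pi(y)-\log\pi(y^\circ)=qbT^2\,\mathrm{OPT}+O(Tqk). \tag{15}
$$

Two evaluations with error $n^{1-\varepsilon}$ therefore determine OPT within $o(k)$.

For prediction, take $q=1$. By Propositions 3.4 and 3.5,

$$
\tilde{\mathsf P}(m(Z)\ge1)\le C\{(1+\delta^\lambda)^{|\mathcal S|}-1\}\to0 .
$$

Let $Z$ be a packing and $i$ a bonus switch. No mesh neighbour of $i$ is marked, so $\bar e_i=0$ if $i\notin Z$. If $i\in Z$, its block of $Q_Z$ gives $\bar e_i=-4z_i/(20-3/20)+O(1)$. By (10),

$$
\tilde{\mathsf E}(e_i\mid Z,u_Z)=-\frac{16}{19.85}\,y_i\,\mathbf 1\{i\in Z\}+O(1).
$$

Lemma 3.3 gives $\mathsf Ee_i^2\le CT^2$ under both laws. By the Cauchy–Schwarz inequality, discarding non-packings and passing from $\tilde{\mathsf P}$ to $\mathsf P$ changes the mean by $o(T)$, uniformly in $i$.

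There are at most $2d_0k$ bonus switches, and each has $y_i\ge T$. By Proposition 3.6, the expected number of pinned ones is $\mathrm{OPT}+o(k)$. Therefore

$$
\mathrm{OPT}=\frac{19.85}{16}\sum_{i\text{ bonus}}\Big(1-\frac{\mathsf E(w_i\mid y)}{y_i}\Big)+o(k). \tag{16}
$$

For small $c$, predictions with error $c\sqrt{\log n}$ determine OPT within $\varepsilon_0k$. ∎

**Proof of Corollary 2.1.** Measure each component in units of its measurement error. Up to a shift, the noise vector at node $j$ is $B\big((L_1w_1)_j,\dots,(L_pw_p)_j\big)^\top$. Here $L_l=G+\kappa_l^2H$, and $B$ is the dependence matrix times a positive diagonal matrix, so $B$ is invertible. In both constructions, the numbers $10$, $8$ and $100$ in Lemma 3.3, its proof and Definition 3.2 are replaced by larger constants. We check the other model-dependent inputs to the preceding proofs.

*Type G₄.* Normalise the rows $B_l$ to unit length. Each scalar noise variable then has a density of the form (2). Choose the data vectors so that $B_1y_j$ follows Definition 3.2 and, for $l\ge2$, $B_ly_j$ is the checkerboard without marked nodes. Rounding introduces bounded errors that depend only on the type of node. Split only the first noise component at marked nodes, and treat all other factors as unmarked.

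The covariance matrix of the pinned variables is $\sum_lB_{1l}^2(L_l^2)_{ZZ}$, which has the form stated for $Q_Z$. Rotate each $e_j\in\mathbb R^p$ so that its first coordinate is $B_1e_j$. The substitution in the proof of Proposition 3.4 then changes only by coefficients of size $O(1/n)$, so the Hessian bounds still hold. The rest of the argument gives (15) and (16), with $B_1w_i$ and $B_1y_i$ in place of $w_i$ and $y_i$.

*Type G₃.* There is one $p$-variate factor per node. Up to a constant it has the form (2), with $\beta^\top u$ and $\|u\|_2^2$ in place of $\beta u$ and $u^2$, and an extra factor $x^{(p-1)/2}$ in the integral. Thus $\psi$ is still convex, and $e^{F(s)}$ is proportional to $s^{-(p+1)/2}K_{(p+1)/2}(as)$.

The large-argument Bessel expansion gives $F'=O(1)$ and $F''=O(s^{-2})$ for $s\ge1$. The tangent construction therefore gives a function $\log g_j$ with bounded gradient and Hessian $O(1/A)$. On $\|u\|_2\le A$, we have $f_j\asymp\delta(\delta^2+\|u\|_2^2)^{-(p+1)/2}$. This gives Lemma 3.1(c) and $f_j\le C\delta^{-p}g_j$.

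Put the data of Definition 3.2 in the first component and zero in the others. As $B$ is invertible, pinning a node fixes each $(L_lw_l)_i$ separately. The substitution and Hessian bounds thus apply componentwise. The function $\Gamma$ is the scalar one plus terms that change by $O(1)$ per node and are exactly additive on packings. Hence (15) and (16) hold, the latter for the first component. ∎

**Proof of Theorem 2.** Put $\gamma_0=8/\lambda$. If $\gamma\ge\gamma_0$, then (3) holds as soon as one array fits in the mesh. We may therefore take $q=1$ and $n=O(k^2\ell^2)=M^2(\log M)^{O(1)}$. By (15) or (16), an algorithm with running time $\exp(n^{1/2-\varepsilon})$ would decide satisfiability in time $e^{o(M)}$.

For the upper bound, Lemma 3.3 allows us to restrict to $\|e\|_\infty\le n$, with an error smaller than any power of $1/n$. The formula for $F'$ shows that $\log f_j$ is Lipschitz with constant $C/\delta=n^{O(1)}$. Riemann sums with $n^{O(1)}$ values per coordinate thus approximate the integrals of $\varphi\prod_lf_l$ and $(e_j+2n)\varphi\prod_lf_l$ with relative error $n^{-3}$.

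Each factor involves at most three consecutive mesh rows and can be evaluated to the required precision in polynomial time. Sum out one row at a time, storing a table indexed by the values on two rows. This takes time $n^{O(\sqrt n)}$. The remaining factor in the likelihood, $\sigma_e^{-n}\det L$, is computable in polynomial time. ∎

**Proof of Theorem 3.** Take $q=1$ and $k$ divisible by three. Let $k\asymp n^{\lambda/10}$ if $\gamma=0$, and let $k$ be a small constant times $\sqrt n/\log n$ if $\gamma\ge\gamma_0$. Then the array fits and (3) holds. It suffices to bound the gap by $e^{-ckT^2}$.

There are cubic graphs with $k$ edges in which every set of at most half the vertices has edge boundary at least a fixed constant times its size (Bollobás, 1988). Use the sign problem for the equations $x_ix_j=1$ along the edges of such a graph. Then $\mathrm{OPT}=2k$. Let $\mathcal S_+$ be the set of the $2k$ bonus switches whose two bits are $+1$.

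*The posterior has two separated regions.* Suppose that $X(Z)\le\varepsilon k$. The bits read off in the proof of Proposition 3.6 then violate $O(\varepsilon k)$ signs. By expansion, all but $O(\varepsilon k)$ vertices have the same bit. So, apart from $O(\varepsilon k)$ exceptions, the signed blocks are either all in state $(+,+)$ or all in state $(-,-)$. For a small fixed $\varepsilon$, (8) gives

$$
\tilde{\mathsf P}\big(k/2<|Z\cap\mathcal S_+|<3k/2\big)\le e^{-ckT^2}. \tag{17}
$$

Both constant assignments are optimal. By (6) and (7), each of the events $|Z\cap\mathcal S_+|=0$ and $|Z\cap\mathcal S_+|=2k$ has $\tilde{\mathsf P}$-probability at least $e^{-CkT}$.

*The variances identify the region.* Under either law, draw $v$ from its conditional distribution given $w$, independently of $Z$. Call $v_i$ *small* if $v_i\le\tau^2\delta^{1/2}$. If exactly one of the statements "$i\in Z$" and "$v_i$ is small" holds, then one of the following occurs.

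1. *$i\in Z$ and $|u_i|>\delta^{1/2}$.* By (9) and Lemma 3.1(b,c), the $\tilde{\mathsf P}$-probability that this occurs at $t$ given sites is at most $C(Ce^{CT}\delta^{1/2})^t$.

2. *$|u_i|\le\delta^{1/2}$ and $v_i$ is not small.* By (2), given $w$, the variable $\tau^2/v_i$ stochastically dominates an exponential variable with rate $s^2/2\le C\delta$. The conditional probability is therefore at most $C\delta^{1/2}$.

3. *$i\notin Z$ and $v_i$ is small.* If $|u_i|\le\delta^{1/8}$, the conditional probability of $i\notin Z$ is $\delta g_i/f_i\le C\delta^{1/4}$. Otherwise, compare the integrals in (2) over $[\delta^{-1/2},\infty)$ and $[1,\infty)$. This shows that $v_i$ is small with conditional probability at most $\exp\{a^2/2-s^2(\delta^{-1/2}-1)/2\}\le\delta^{1/4}$.

Given $w$, the events in 2 and 3 are independent across sites. A union bound over the $4^k$ subsets of $\mathcal S_+$ shows that each of the three occurs at fewer than $k/6$ sites, except with $\tilde{\mathsf P}$-probability $e^{-ckT^2}$.

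Let $\mathcal A$ be the event that at least $k$ variances in $\mathcal S_+$ are small, and let $\mathcal B=\{|Z\cap\mathcal S_+|\ge k\}$. Together with (17), we have shown that $\tilde{\mathsf P}(\mathcal A\triangle\mathcal B)\le e^{-ckT^2}$. Apply (4) with $t$ a sufficiently small multiple of $k$. This gives

$$
\mathsf P(\mathcal A\triangle\mathcal B)\le e^{-ckT^2},\qquad \min\{\mathsf P(\mathcal A),\mathsf P(\mathcal A^c)\}\ge e^{-CkT}.
$$

In stationarity, consecutive states $v,v'$ of the sampler are conditionally independent draws given the intermediate $w$. Draw one $Z$ given this $w$. If $v\in\mathcal A$ and $v'\notin\mathcal A$, then one of the pairs $(v,Z)$ and $(v',Z)$ lies in $\mathcal A\triangle\mathcal B$. Using the indicator of $\mathcal A$ in the variational formula for the spectral gap, we obtain

$$
\text{gap}\le\frac{\mathsf P(v\in\mathcal A,\ v'\notin\mathcal A)}{\mathsf P(\mathcal A)\mathsf P(\mathcal A^c)}\le2e^{-ckT^2+2CkT}\le e^{-ckT^2/2}. \qquad∎
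$$
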